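# A dimension threshold for quantum query speedups in exact density peak clustering with analytic kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density peak clustering links each element of a dataset to its nearest neighbour of higher density. Quantum search can speed up the task of deciding whether two elements end up in the same tree, and this has been argued to work best on high-dimensional data. Here we ask how high the dimension must be. We consider $n$ points of $\mathbb R^d$, accessed through a distance oracle of arbitrarily fine precision, with trees of height at most $H$ and $3\le d,H\le n$. For decaying analytic kernels, such as the Gaussian, we prove that the exact decision problem has worst-case query complexity $\Theta(nd)$ classically and $\Theta(n\min\{d,\sqrt{nH}\})$ quantumly. A speedup therefore appears precisely when $d$ grows faster than $\sqrt{nH}$. The lower bound combines the rigidity of point configurations with the polynomial method. In the same model, it rules out any speedup for counting the clusters or computing all of them. The hard instances have very small density gaps, and the lower bounds do not cover the step kernel.

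## I. Introduction

Clustering is a basic task of unsupervised learning, and it was among the first to be studied with quantum algorithms. Aïmeur, Brassard and Gambs [1] introduced a model in which the data can only be accessed by asking an oracle for pairwise distances. Quantum and classical methods are then compared by the number of queries they make.

A widely used method that fits this model is density peak clustering (DPC) [2]. Each element receives a density and points to its *nearest-higher*, the closest element of greater density. Once the long links are cut, the remaining trees are the clusters. Magano, Buffoni and Omar [3] studied the following task.

**Decision Clustering.** Two of the $n$ elements of a dataset are specified. Determine whether DPC places them in a common cluster.

They solved it with $\tilde{\mathcal O}(n^{3/2}H)$ quantum queries, where $H$ bounds the heights of the trees. On Euclidean datasets they observed that $H\sim n^{1/d_{\rm eff}}$ for an effective dimension $d_{\rm eff}$, so that their algorithm beats the $\mathcal O(n^2)$ cost of classical DPC when $d_{\rm eff}>2$. More recently, Sousa and Magano [4] obtained $\tilde{\mathcal O}(n/\epsilon+\sqrt nH)$ queries for datasets whose clusters survive an error $\epsilon$ in the normalized densities.

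Both works note that knowing the coordinates of the points may help a classical algorithm. In fact, a distance oracle is already enough: trilateration recovers a dataset in $\mathbb R^d$ from $\mathcal O(nd)$ distances [5, 6]. This raises a question. How large must $d$ be before some quantum algorithm beats every classical one?

We answer it for exact DPC with any decaying analytic kernel, counting worst-case queries to an oracle of arbitrarily fine precision. For $3\le d,H\le n$, the complexities are

$$
\text{classical: }\ \Theta(nd),\qquad\qquad \text{quantum: }\ \Theta\big(n\min\{d,\sqrt{nH}\}\big). \tag{1}
$$

Thus trilateration is optimal, even for a quantum computer, up to dimension $\sqrt{nH}$. Beyond that point it is optimal to climb the trees, provided that the climb is organized so that its cost grows as $\sqrt H$.

The main difficulty is the lower bound. The usual approach writes a hard Boolean input into independent entries of the oracle. In low dimension this is not possible, because moving one point changes all its distances at once. We instead hide the input in a random deformation of the dataset. We show that any $T$ distances, with $T$ below a small multiple of $nd$, are almost insensitive to all but $\mathcal O(T/n)$ of the densities that encode the input.

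The proof uses generic rigidity [7], which has also been applied to low-rank matrix completion [8], and the polynomial method [9]. The link between indistinguishable marginals and polynomial degree is well known [10]. Quantum lower bounds for other real-valued oracles were recently obtained by a different method [11, 12]. We are not aware of an earlier dimension-dependent lower bound for DPC.

Section II fixes the model and quotes the results we need. Section III defines DPC and gives the classical algorithm, and Section IV gives the quantum one. Section V develops the lower bound technique, Section VI uses it to prove Eq. (1), and Section VII concludes. Quoted results are called Theorems. Results proved here are called Claims, and each is stated at the end of its proof.

## II. Preliminaries

### A. Data model

The dataset is $D=\{x_0,\dots,x_{n-1}\}\subset\mathbb R^d$. The algorithm does not see the coordinates. A query $(i,j)$ returns $\mathrm{dist}_q(i,j)$, the Euclidean distance $|x_i-x_j|$ rounded to $q$ bits. A quantum query applies

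$$
|i,j,a\rangle\mapsto|i,j,a\oplus \mathrm{dist}_q(i,j)\rangle .
$$

We count only queries, and the algorithm may choose $q$. Classical algorithms may be randomized. All algorithms must succeed with probability at least $2/3$.

### B. Quantum speedup of decision trees

Suppose that a deterministic query algorithm may guess the answer to each query before making it. A query counts as a *mistake* if the guess is wrong or if no guess was made. The following result extends a theorem of Lin and Lin [13] to large alphabets.

**Theorem 1** (Beigi and Taghavi [14]). *If a deterministic algorithm computes a possibly partial function with at most $T$ queries and $G$ mistakes, then a quantum algorithm computes it with $\mathcal O(\sqrt{TG})$ queries. The constant does not depend on the input or output alphabet.*

### C. Approximate degree

The approximate degree $\widetilde{\deg}(f)$ of a Boolean function $f$ is the least degree of a real polynomial that is within $2/5$ of $f$ on every input. Any other error in $(0,1/2)$ changes it by at most a constant factor.

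**Theorem 2** (Nisan and Szegedy [15], Sherstov [16]). *For all $\ell,r\ge1$, the parity of $\ell$ ORs on disjoint sets of $r$ bits has approximate degree $\Omega(\ell\sqrt r)$.*

## III. Density peak clustering

Given a kernel $\chi$, the density and the nearest-higher of an element are

$$
\rho(x_i)=\sum_{j}\chi(|x_i-x_j|),\qquad h(x_i)=\operatorname*{arg\,min}_{x_j:\ \rho(x_j)>\rho(x_i)}|x_i-x_j|,
$$

with ties in distance broken by index. We keep the link from $x_i$ to $h(x_i)$ if it exists and has length at most a threshold $\delta_c$. These links form a forest. The top of a tree is a *root* if its density exceeds a threshold $\rho_c$, and an *outlier* otherwise. The clusters are the trees whose top is a root. Our hard instances have $\rho_c=0$, so they contain no outliers.

We call $\chi$ a *decaying analytic kernel* if it is positive, continuous and strictly decreasing on $[0,\infty)$, real-analytic on $(0,\infty)$, and both $\chi$ and $\chi'$ tend to zero at infinity. The Gaussian, exponential and Cauchy kernels qualify, at any bandwidth. We need this assumption only for the lower bounds.

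A finite-precision oracle cannot resolve exact ties, so we must say which instances are to be solved. An instance has *margin* $\gamma>0$ if its diameter is at most $1/\gamma$ and the correct answer is unchanged when each pairwise distance is altered by at most $\gamma$. When a height bound $H$ is promised, it must survive these alterations too. The algorithm is given $n,d,H,\gamma$, the kernel and the thresholds. The complexity of *exact* DPC is the worst case over all thresholds and all $\gamma>0$.

We now recall trilateration and check that it tolerates rounding. Put $\tau=\gamma/10$ and start with the set $B=\{x_0\}$. For each further element $x$, query its distances to $B$. Exact answers would determine the projection of $x$ onto the affine hull of $B$, in Gram–Schmidt coordinates, and the distance from $x$ to that hull. Add $x$ to $B$ if the estimated distance exceeds $2\tau$. Otherwise, replace $x$ by its estimated projection.

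Suppose that the estimates so far have error below $\tau$. Then each element of $B$ is at distance at least $\tau$ from the hull of its predecessors, so $|B|\le d+1$. Such bases, together with a new point and subject to the diameter bound, give a compact set of distance data. Near that set the estimates are continuous functions of the data. Hence a large enough $q=q(d,\gamma)$ keeps every error below $\tau$. Each point is then located within $4\tau$, up to a common isometry, and each distance is known within $8\tau<\gamma$.

**Claim 1.** *For any kernel, $(d+1)n$ classical queries determine the answer to any instance in $\mathbb R^d$ with positive margin.*

## IV. Quantum algorithm

The algorithm of Ref. [3] searches the whole dataset at each step up a tree. However, densities increase along the climb. An element that was found to be too low once will be too low at every later step, so it never has to be tested again.

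> **Algorithm 1: Finding the top of the tree of $x$**
>
> 1. Start with no element discarded.
> 2. Read all the distances from $x$.
> 3. Go through the undiscarded elements $y\ne x$ with $|x-y|\le\delta_c$, in order of distance and then of index. If $\rho(y)\le\rho(x)$, discard $y$. Otherwise, set $x\leftarrow y$ and return to step 2.
> 4. When the list is exhausted, output $x$ and whether $\rho(x)>\rho_c$.

By the observation above, each move goes from $x$ to $h(x)$.

Regard Algorithm 1 as making two kinds of composite query: reading a row of the distance matrix, and comparing two densities. Either one can be implemented as an exact unitary with $\mathcal O(n)$ distance queries. There are at most $H+1$ row reads, $H$ successful comparisons and $n$ unsuccessful comparisons. If we guess that every comparison is unsuccessful, we make at most $2H+1$ mistakes.

Theorem 1 now gives a quantum algorithm with $\mathcal O(\sqrt{nH})$ composite queries. We run it from both specified elements, with a constant number of repetitions, and compare the outputs. For large enough $q$, the margin ensures that the rounded distances give the correct answer. No property of Euclidean space was used.

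**Claim 2.** *For any kernel and any symmetric distance, decision clustering with a promised height bound $1\le H\le n$ has quantum query complexity $\mathcal O(n^{3/2}\sqrt H)$.*

## V. Hiding the densities

Throughout this section, $\chi$ is a decaying analytic kernel and $3\le d\le n$. We will build datasets in which the densities of some fixed points, the *probes*, are controlled by the positions of some movable points, the *ballast*.

### A. Densities that a few distances leave free

Consider probes $y_1,\dots,y_p$, auxiliary points $y'_1,\dots,y'_p$, and ballast $b=(b_1,\dots,b_N)$, all distinct, with $N\ge2p$. The contribution of the ballast to the density of $y_i$ is

$$
F_i(b)=\sum_{j=1}^N\chi(|y_i-b_j|).
$$

Let $\Gamma$ be a graph on these points with at most $Nd/32$ edges, each of which has a ballast endpoint. Its edges stand for the distances that have been queried. We want to show that most of the $F_i$ can be varied independently while these distances stay fixed.

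Call a ballast point *heavy* if its degree is at least $d/4$, and *light* otherwise. At most $8|\Gamma|/d\le N/4$ points are heavy. Let $I$ be the set of indices of the probes of degree greater than $N/4$. Then

$$
|I|\le 4|\Gamma|/N\le d/8. \tag{2}
$$

Let $\Gamma^+$ consist of the edges of $\Gamma$ with a light endpoint, together with all pairs $y_ib_j$ with $i\in I$ and $b_j$ light. Every light point has degree less than $d/4+d/8<d/2$ in $\Gamma^+$. Define

$$
\Lambda(b)=\big(\text{positions of the heavy points, squared lengths of the edges of }\Gamma^+\big).
$$

For fixed $y$ and $y'$, the value of $\Lambda$ determines the length of every edge of $\Gamma$, and also $F_i$ for every $i\in I$. We will show that the differential of $(\Lambda,(F_i)_{i\notin I})$ with respect to $b$ is generically onto. We begin by finding one configuration where it is.

First, $\mathrm d\Lambda$ is onto whenever the points are in general position. To see this, take a linear relation among the differentials of its components, with coefficient $c_e$ on the edge $e$. Its part at a light point $b_j$ reads

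$$
\sum_{e=b_jv\in\Gamma^+}c_e\,(b_j-v)=0 .
$$

These vectors number fewer than $d$, so they are independent and their coefficients vanish. Every edge of $\Gamma^+$ has a light endpoint, so all $c_e$ vanish. What remains is a relation among the coordinates of the heavy points, and it is trivial.

Next, each probe $y_i$ with $i\notin I$ has at least $N-N/4-N/4\ge p$ light non-neighbours in $\Gamma^+$. We can therefore assign to these probes distinct light non-neighbours $b_{j(i)}$. We place each such probe near its partner, with different pairs far apart. Precisely, give each point $v$ the position $R\zeta_v+\nu_v$, where $R$ is a positive integer. For $i\notin I$ set $\zeta_{y_i}=\zeta_{b_{j(i)}}$. For every point other than these probes set $\nu_v=0$. Draw all the remaining $\zeta$'s and $\nu$'s as independent standard Gaussian vectors.

Almost surely, the points are in general position for every $R$, and $\chi'(|\nu_{y_i}|)\neq0$ for all $i\notin I$. For such an $i$, consider the vectors

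$$
\zeta_v-\zeta_{b_{j(i)}}\quad\text{and}\quad\nu_v,\qquad v\text{ a neighbour of }b_{j(i)}\text{ in }\Gamma^+ .
$$

There are fewer than $d$ of them, and none involves $\nu_{y_i}$. So almost surely some unit vector $w_i$ is orthogonal to all of them but not to $\nu_{y_i}$. Let $W_i$ be the infinitesimal motion that moves $b_{j(i)}$ along $w_i$ and fixes the other points. It is perpendicular to every edge at $b_{j(i)}$, so $\mathrm d\Lambda(W_i)=0$ for every $R$. Moreover, for $i,k\notin I$,

$$
\mathrm dF_k(W_i)=\chi'\big(|b_{j(i)}-y_k|\big)\,\frac{\langle b_{j(i)}-y_k,\,w_i\rangle}{|b_{j(i)}-y_k|}.
$$

The diagonal entries of this matrix are nonzero and do not depend on $R$. The other entries tend to zero as $R\to\infty$. For large $R$ the matrix is invertible, so $(\mathrm dF_i)_{i\notin I}$ is onto even when restricted to the kernel of $\mathrm d\Lambda$. This gives the desired configuration.

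Finally, the sum of the squared maximal minors of the differential is an analytic function of $(y,y',b)$. Its domain, the space of configurations of distinct points in $\mathbb R^d$, is connected. The function is not identically zero, so it is nonzero on a dense open set. There are only finitely many graphs, and we may intersect these sets.

**Claim 3.** *For a dense open set of configurations $(y,y',b)$, the differential of $b\mapsto(\Lambda,(F_i)_{i\notin I})$ is onto for all the graphs $\Gamma$ above simultaneously.*

### B. Hard distributions

Fix a *pattern* of distinct points $g_1,\dots,g_p\in\mathbb R^d$ with $p\le n/4$, a radius $\delta>0$, and a finite set of *score vectors* $s\in\mathbb R^p$. Our aim is a dataset whose probes form an enlarged copy of the pattern, with densities ordered as the scores. We first make all the probe densities equal.

Set $N=n-2p$, so that $N\ge n/2\ge2p$. Let $e_1,e_2,e_3$ be coplanar unit vectors at angles of $120^\circ$. For a large scale $L$, start from

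$$
y_i=Lg_i,\qquad b_{2i-1}=y_i+e_1,\qquad b_{2i}=y_i+e_2,\qquad y_i'=y_i+e_3 .
$$

Place each of the remaining $n-4p$ ballast points farther than $2\delta L$ from all other points. Then move every point by at most a small $\beta\le1$ to reach a configuration $(y,y',b^*)$ that satisfies Claim 3.

Let $u_i$ be the point at distance $t_i\in[0.9,1.1]$ from $y_i$ on the ray towards $y'_i$. The dataset consists of the $n$ points $y_i$, $u_i$ and $b_j$. The auxiliary points $y'_i$ do not belong to it. We have

$$
\rho(y_i)=\chi(0)+2\chi(1)+\chi(t_i)+\varepsilon_i(t),
$$

where $\varepsilon_i$ is continuous and tends to zero uniformly as $L\to\infty$ and $\beta\to0$. For large $L$ and small $\beta$, the map with components $\chi^{-1}(\chi(1)-\varepsilon_i(t))$ sends $[0.9,1.1]^p$ into itself. By Brouwer's theorem it has a fixed point. At that point every probe has density

$$
\rho_0=\chi(0)+3\chi(1).
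$$

In the same limit $t_i\to1$. The densities of the three points around each probe tend to $\chi(0)+\chi(1)+2\chi(\sqrt3)$, and those of the remaining ballast tend to $\chi(0)$. Both limits are less than $\rho_0$. We now fix $L$ large and $\beta$ small, and freeze $y$, $y'$ and $u$.

Only the ballast will move from now on. Put $\theta_i=\rho(y_i)-\rho_0$, which equals $F_i(b)-F_i(b^*)$. By Claim 3 for the empty graph, $\theta$ extends to smooth local coordinates $(\theta,\omega)$ for $b$, centred at $b^*$. Choose a small closed ball $\mathcal B$ around $\omega=0$, and then a small $\eta>0$. Define the distribution $\mu_s$ on datasets by

$$
\theta=\eta s,\qquad \omega\text{ uniform in }\mathcal B .
$$

Let $E$ be a set of at most $nd/128$ pairs of elements. We examine what their distances reveal about $s$. Pairs with no ballast point have constant distance, so we drop them. Writing $u_i=(1-\lambda)y_i+\lambda y_i'$, we have

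$$
|b_j-u_i|^2=(1-\lambda)|b_j-y_i|^2+\lambda|b_j-y_i'|^2-\lambda(1-\lambda)|y_i-y'_i|^2 . \tag{3}
$$

So we may replace each pair $u_ib_j$ by the two pairs $y_ib_j$ and $y'_ib_j$. This gives a graph $\Gamma$ with at most $2|E|\le Nd/32$ edges, whose map $\Lambda$ determines all the distances in $E$. By Eq. (2), its set $I=I(E)$ has at most $16|E|/n$ elements.

By Claim 3, $(\Lambda,(\theta_i)_{i\notin I})$ also extends to local coordinates near $b^*$. For a small $\Delta\in\mathbb R^p$ that vanishes on $I$, consider the map that adds $\Delta_i$ to $\theta_i$ for $i\notin I$ and fixes the other coordinates of this second system. It preserves $\Lambda$, and hence also $\theta_i$ for $i\in I$. In the first system it therefore has the form

$$
(\theta,\omega)\mapsto\big(\theta+\Delta,\ \phi_{\theta,\Delta}(\omega)\big),
$$

where $\phi$ is smooth in all its arguments and $\phi_{\theta,0}$ is the identity. We take $\mathcal B$ small enough that this holds on a neighbourhood of $\mathcal B$ for each of the finitely many sets $E$.

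As $(\theta,\Delta)\to0$, the map $\phi_{\theta,\Delta}$ tends to the identity in the $C^1$ norm on $\mathcal B$. It is then injective, and its Jacobian tends uniformly to one. By change of variables, the law of $\phi_{\theta,\Delta}(\omega)$ tends to that of $\omega$ in total variation.

Suppose now that $s$ and $s'$ agree on $I$, and take $\theta=\eta s$ and $\Delta=\eta(s'-s)$. Then

$$
\Lambda(\eta s,\omega)=\Lambda\big(\eta s',\phi_{\theta,\Delta}(\omega)\big).
$$

So the total variation distance between the laws of $\Lambda$ under $\mu_s$ and $\mu_{s'}$ tends to zero with $\eta$. There are finitely many triples $(E,s,s')$, so one $\eta$ serves for all of them.

**Claim 4.** *For every $\xi>0$ and all sufficiently large $L$, there are $\eta>0$ and compactly supported distributions $\mu_s$ on $n$-point datasets in $\mathbb R^d$ with the following properties.*

*(a) The probes are the same in every dataset, $|y_i-Lg_i|\le1$, and $\rho(y_i)=\rho_0+\eta s_i$.*

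*(b) Every other element is less dense than all the probes. Of these elements, $3p$ have a probe as their unique nearest neighbour, at distance less than $2$. Each of the rest is farther than $\delta L$ from all other elements.*

*(c) For each set $E$ of at most $nd/128$ pairs, there is a set $I(E)$ of at most $16|E|/n$ probes such that, if $s$ and $s'$ agree on $I(E)$, the joint laws of the exact distances in $E$ under $\mu_s$ and $\mu_{s'}$ are within $\xi$ in total variation.*

### C. From distributions to query bounds

Let the scores $s(z)$ depend on a string $z\in\{0,1\}^m$, with each score depending on at most one bit. Write $\mu_z$ for $\mu_{s(z)}$, and set $\xi=n^{-4n^2}/30$. Let $J(E)$ be the set of bits on which the scores in $I(E)$ depend, so that $|J(E)|\le16|E|/n$.

Suppose that an algorithm makes $T\le nd/256$ queries and, for every $z$, outputs $f(z)$ with probability at least $2/3$ on the support of $\mu_z$.

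Consider first a quantum algorithm. Split each oracle call according to the queried pair, as in Ref. [9]. The acceptance probability becomes a sum of at most $n^{4T}$ terms. Each term is a matrix element of a product of unitaries and projectors, so its modulus is at most one. Each depends only on the distances in some set $E$ of at most $2T$ pairs. Neither bound involves $q$.

Average a term over $\mu_z$. By Claim 4(c), the average changes by at most $2\xi$ if we set the bits of $z$ outside $J(E)$ to zero. After that change it is a function of at most $32T/n$ bits, and so a polynomial of at most that degree. Summing the terms and taking the real part gives a polynomial that approximates $f$ within

$$
\tfrac13+2\xi n^{4T}\le\tfrac25 .
$$

Hence $T\ge n\,\widetilde{\deg}(f)/32$.

Now consider a classical algorithm, and assume that flipping any one bit of the zero string changes $f$. Fix the algorithm's random choices. For each set $E$, the event that it queries exactly the pairs in $E$ and outputs $f(0)$ is determined by the distances in $E$. If $k\notin J(E)$, flipping bit $k$ changes the probability of this event by at most $\xi$. Sum over the at most $2^{n^2}$ sets $E$, and average over $k$ and over the random choices. This gives

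$$
\frac13\ \ge\ \frac23-\frac{16T}{nm}-2^{n^2}\xi ,
$$

and so $T\ge nm/64$.

**Claim 5.** *Whatever the precision $q$, computing $f(z)$ on the supports of the distributions $\mu_z$ requires $\Omega(n\min\{d,\widetilde{\deg}(f)\})$ quantum queries. If every single-bit flip of the zero string changes $f$, it requires $\Omega(n\min\{d,m\})$ classical queries.*

## VI. The dimension threshold

It remains to find a pattern whose short trees compute a function of high approximate degree. We use two tracks in $\mathbb R^3$. At each of $\ell$ stages, the climb changes track exactly when one of $r$ bits equals one.

Let $\lambda_i=3^{-i}/100$ for $1\le i\le r$, put $\kappa=\lambda_r$, and choose $\alpha$ with $\cos\alpha=\kappa$. For $\sigma=\pm1$, define *anchors* and *switches* by

$$
\begin{aligned}
a_t^\sigma&=(t,\ \sigma\cos t\alpha,\ \sigma\sin t\alpha), && 0\le t\le\ell,\\
c_{t,i}^\sigma&=(1-\lambda_i)\,a_{t+1}^{-\sigma}+\lambda_i\,a_t^\sigma, && 0\le t<\ell,\quad 1\le i\le r .
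\end{aligned}
$$

Take $\delta=1.9$. Given bits $z_{t,i}$, assign the scores

$$
s(a_t^\sigma)=3t+1,\qquad s(c^\sigma_{t,i})=3t+2z_{t,i}+\lambda_i .
$$

Call a switch *active* if its bit is one. We compute the forest of this pattern, using the scores as densities and $\delta$ as the cutoff.

Consecutive anchors satisfy

$$
|a_t^\sigma-a_{t+1}^{\sigma}|^2=3-2\kappa,\qquad |a_t^\sigma-a_{t+1}^{-\sigma}|^2=3+2\kappa ,
$$

and all other pairs of anchors are at distance at least $2$. The switch $c^\sigma_{t,i}$ lies within $0.01$ of $a_{t+1}^{-\sigma}$, which we call its *hub*.

*Switches.* The hub has a higher score than the switch. Since the $\lambda_i$ decrease by a factor of three, the only other points at least as close to $c^\sigma_{t,i}$ are the switches $c^\sigma_{t,k}$ with $k>i$. Such a switch is higher only if it is active and $c^\sigma_{t,i}$ is not. So an active switch links to its hub, and an inactive one links to its hub or to an active switch with the same hub.

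*Anchors.* For $t<\ell$, the higher points within $\delta$ of $a^\sigma_t$ are the two anchors $a^\pm_{t+1}$ and the active switches $c^\pm_{t,i}$. Using $\kappa\le\lambda_i$ and the identity in Eq. (3), we find

$$
\begin{aligned}
&|a_t^\sigma-c^\sigma_{t,i}|^2=(1-\lambda_i)^2(3+2\kappa)<3-2\kappa,\\
&|a_t^\sigma-c^{-\sigma}_{t,i}|^2-|a_t^\sigma-c^{\sigma}_{t,i}|^2=4\lambda_i-4\kappa(1-\lambda_i)>0 .
\end{aligned}
$$

If some bit of stage $t$ is one, then $a_t^\sigma$ links to an active switch $c^\sigma_{t,i}$, which links to $a_{t+1}^{-\sigma}$. Otherwise $a_t^\sigma$ links directly to $a_{t+1}^\sigma$.

The forest therefore has two trees, with tops $a_\ell^\pm$ and height at most $2\ell$. The points $a_0^+$ and $a_\ell^+$ lie in the same tree exactly when

$$
f(z)=\bigoplus_{t=0}^{\ell-1}\ \bigvee_{i=1}^r z_{t,i}=0 .
$$

Apply Claim 4 to this pattern, with $\delta_c=\delta L$ and $\rho_c=0$. The distance inequalities used above are strict, so for large $L$ they also hold for the probes. By part (b), no probe links to a non-probe, and every non-probe is either isolated or a leaf attached to a probe. The height is thus at most $2\ell+1$.

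Equal scores occur only at pattern points more than $\delta$ apart, so it does not matter how these ties are broken. Every comparison that does matter is strict, and the supports of the $\mu_z$ are compact. Hence all these instances share a margin $\gamma>0$, and an algorithm for decision clustering must compute $f$ on them.

We may assume $n\ge24$. Choose

$$
\ell=\min\Big\{\Big\lfloor\frac{H-1}2\Big\rfloor,\Big\lfloor\frac n{24}\Big\rfloor\Big\},\qquad r=\Big\lfloor\frac{n}{24\ell}\Big\rfloor .
$$

The pattern then has $2(\ell+1)+2\ell r\le6\ell r\le n/4$ points, and $2\ell+1\le H$. There are $\ell r=\Omega(n)$ bits, and flipping any one of them at the zero string changes $f$. By Theorem 2, $\widetilde{\deg}(f)=\Omega(\ell\sqrt r)=\Omega(\sqrt{nH})$. Claim 5 now matches the upper bounds of Claims 1 and 2, which proves our main result.

**Claim 6.** *Let $\chi$ be a decaying analytic kernel and let $3\le d,H\le n$. Consider exact decision clustering, in the sense of Section III, for $n$ points of $\mathbb R^d$ with trees of height at most $H$. Its classical query complexity is $\Theta(nd)$, and its quantum query complexity is*

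$$
\Theta\big(n\min\{d,\sqrt{nH}\}\big).
$$

*The implied constants are absolute.*

The speedup is thus a factor of $\Theta(\max\{1,d/\sqrt{nH}\})$. Taking $d=n$ shows that, for these kernels, Claim 2 is also optimal in the unrestricted black-box model of Ref. [3].

Other patterns settle other tasks. To find the densest element, we can use trilateration, or quantum minimum finding [17] with $\mathcal O(\sqrt n)$ density evaluations. For a lower bound, take any pattern of $\lfloor n/4\rfloor$ points. Give one point the score $1/2$ and the others the scores $iz_i$, for $i=1,2,\dots$. The first point is the densest element exactly when $z=0$. Claim 5 applies with $f$ the OR function, of approximate degree $\Omega(\sqrt n)$.

For counting clusters, take $m=\lfloor n/12\rfloor$ widely separated copies of the collinear triple $\{0,1,2.2\}$, with $\delta=1.5$. In the $k$-th copy, give the two ends the score $1$ and the middle point the score $2z_k$. That copy forms $2-z_k$ clusters. The other elements add a known number of singletons, so the cluster count determines the parity of $z$, whose approximate degree is $\Omega(n)$. In both constructions the instances have a positive margin, for the same reasons as before.

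**Claim 7.** *Let $\chi$ be a decaying analytic kernel and let $3\le d\le n$. In the exact model of Section III, finding the densest element has quantum query complexity $\Theta(n\min\{d,\sqrt n\})$. Counting the clusters and computing the full clustering both have quantum query complexity $\Theta(nd)$, which trilateration attains classically.*

## VII. Conclusions

We have determined how the query complexity of exact decision clustering depends on the size of the dataset, its dimension and the height of its trees, for every decaying analytic kernel. The result supports the suggestion of Ref. [3] that the quantum advantage is found in high dimension, but it places the threshold much higher. With the height promise $H=n^{1/d_{\rm eff}}$, a worst-case speedup requires

$$
d\gg n^{1/2+1/(2d_{\rm eff})} .
$$

These statements concern worst-case query counts. They do not exclude gains in running time or on typical data.

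Two questions remain open. The first concerns precision. The density gaps in our hard instances come from a compactness argument, and we have no explicit lower bound on them. The algorithm of Ref. [4] shows that datasets with large gaps can be much easier. It would be useful to know whether the same threshold holds for inverse-polynomial margins.

The second concerns the step kernel. Both upper bounds apply to it, but its densities are integers and cannot be adjusted by small smooth motions. A matching lower bound would need a different way of hiding the input.

## References

[1] E. Aïmeur, G. Brassard and S. Gambs, Quantum clustering algorithms, Proc. ICML (2007).

[2] A. Rodriguez and A. Laio, Clustering by fast search and find of density peaks, Science 344, 1492 (2014).

[3] D. Magano, L. Buffoni and Y. Omar, Quantum density peak clustering, arXiv:2207.10559 (2022).

[4] G. Sousa and D. Magano, Quantum algorithms for four problems in density peak clustering, arXiv:2610.08498 (2026).

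[5] G. Young and A. S. Householder, Discussion of a set of points in terms of their mutual distances, Psychometrika 3, 19 (1938).

[6] Q. Dong and Z. Wu, A linear-time algorithm for solving the molecular distance geometry problem with exact inter-atomic distances, J. Global Optim. 22, 365 (2002).

[7] L. Asimow and B. Roth, The rigidity of graphs, Trans. Amer. Math. Soc. 245, 279 (1978).

[8] A. Singer and M. Cucuringu, Uniqueness of low-rank matrix completion by rigidity theory, SIAM J. Matrix Anal. Appl. 31, 1621 (2010).

[9] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, Quantum lower bounds by polynomials, J. ACM 48, 778 (2001).

[10] A. Bogdanov, Y. Ishai, E. Viola and C. Williamson, Bounded indistinguishability and the complexity of recovering secrets, Proc. CRYPTO (2016).

[11] A. M. Childs, Quantum lower bounds for convex optimization and real matrix-vector query problems, arXiv:2609.05679 (2026).

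[12] B. Augustino et al., Near-optimal quantum lower bounds for convex optimization via Fourier rank, arXiv:2609.09035 (2026).

[13] C. Y.-Y. Lin and H.-H. Lin, Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester, Theory of Computing 12 (2016).

[14] S. Beigi and L. Taghavi, Quantum speedup based on classical decision trees, Quantum 4, 241 (2020), Theorem 4.

[15] N. Nisan and M. Szegedy, On the degree of Boolean functions as real polynomials, Comput. Complexity 4, 301 (1994).

[16] A. A. Sherstov, Strong direct product theorems for quantum communication and query complexity, SIAM J. Comput. 41, 1122 (2012).

[17] C. Dürr and P. Høyer, A quantum algorithm for finding the minimum, arXiv:quant-ph/9607014 (1996).
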